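\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stability margin of the PDE model of large 1D networks of double integrators: a short proof of the roles of heterogeneity and asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the PDE model that Hao and Barooah introduced for a line of $N$ double integrator agents with nearest-neighbor feedback, and give short proofs of their three scaling laws for its stability margin. With symmetric control, small heterogeneity and large $N$, the margin is of order $1/N^2$. With a small asymmetry $\varepsilon$ in the velocity gains alone and $N\gg1/\varepsilon$, the best margin is of order $\varepsilon/N$. It is attained to leading order by constant gains, and reversing them causes instability. With equal constant asymmetry toward the front in position and velocity gains, the margin of a homogeneous network is bounded below uniformly in $N$. One integration by parts replaces both perturbation expansions of the original proof. The constants are the original ones, with the remainders made explicit and a missing mass factor restored, and the lower bounds cover every eigenvalue.
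\end{abstract}

\section{Introduction}
This paper concerns a line of $N$ double integrator agents, each of which measures its position and velocity relative to the agents just ahead and just behind. Such networks are a standard model of vehicular platoons. Hao and Barooah~\cite{HB} studied the stability margin of the network through a PDE (partial differential equation) model, following Barooah \textit{et al.}~\cite{BMH}. Their main result is that the scaling of the margin is governed by front-back asymmetry and not by heterogeneity. It consists of three theorems, which give the orders $1/N^2$, $1/N$ and $1$.

The first two theorems are derived in~\cite{HB} by two separate formal expansions of an eigenpair, each closed by a solvability condition. The expansions follow the first mode and do not verify that it remains the least stable one. The third theorem is derived by solving a Sturm--Liouville problem in three cases, locating the roots of a transcendental equation, and making a further case analysis.

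The third result was revisited in~\cite{HB11,HB12}, and~\cite{HB12} proves a state-space version from the spectrum of a tridiagonal matrix. Herman \textit{et al.}~\cite{HMHS} bound that spectrum more simply, by a diagonal scaling and Gershgorin's theorem. For asymmetry in velocity alone, Cantos and Veerman~\cite{CV} describe the transients as reflected waves, subject to conjectures. Herman \textit{et al.}~\cite{HKA} prove stability and disturbance bounds in that case by an energy method. We know of no later proof of the constants in the first two theorems.

In this paper we prove all three theorems. Compared to~\cite{HB}, the main simplification is to multiply the eigenvalue equation by the conjugate of the \emph{second derivative} of the eigenfunction. The variable coefficients are then never differentiated, and every eigenvalue satisfies an exact scalar quadratic equation. The heterogeneity bounds, the optimal velocity gains and the instability are all read off this equation. No correction to an eigenpair has to be solved for: we only need to know that the first mode moves little. Two short constant-coefficient calculations give the remaining lower bounds, and neither locates an eigenvalue. The first of them also supplies the check on the higher modes that is missing from~\cite{HB}.

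The tools are classical. Reduction to a scalar quadratic is standard for damped vibrations~\cite{TM}, and shooting combined with Rouch\'e's theorem is used for the damped string in~\cite{CZ}. The exponential weight in Section~\ref{sec:equal} is Liouville's substitution, whose discrete counterparts appear in~\cite{HMHS,HKA}. The ratio $(c-a)/(c+a)$ behind Lemma~\ref{lem:all} corresponds to the reflection factor in~\cite{CV}.

Section~\ref{sec:results} states the problem and the theorems. Section~\ref{sec:eig} derives the quadratic equation. Sections~\ref{sec:het} and~\ref{sec:asym} treat heterogeneity and asymmetry, and Section~\ref{sec:sum} is a summary.

\section{Problem statement and main results}\label{sec:results}
\subsection{Problem statement}
Agent $i$ has mass $m_i$, front and back position gains $k_i^f,k_i^b$, and front and back velocity gains $b_i^f,b_i^b$. Its tracking error $p_i$ obeys
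\[
m_i\ddot p_i=k_i^f(p_{i-1}-p_i)+k_i^b(p_{i+1}-p_i)+b_i^f(\dot p_{i-1}-\dot p_i)+b_i^b(\dot p_{i+1}-\dot p_i),
\]
where $p_0=0$ and agent $N$ has no back terms. Placing agent $i$ at $x=(N-i)/N$ leads to the model of~\cite{HB}:
\begin{equation}\label{eq:pde}
m\,p_{tt}=\frac{k^f-k^b}{N}p_x+\frac{k^f+k^b}{2N^2}p_{xx}+\frac{b^f-b^b}{N}p_{xt}+\frac{b^f+b^b}{2N^2}p_{xxt},
\qquad p_x(0,t)=p(1,t)=0 .
\end{equation}
The mass and the gains are now measurable functions of $x\in[0,1]$, bounded above and below by positive constants. As in~\cite{HB}, the theorems concern the eigenvalues of~\eqref{eq:pde}.

\begin{definition}
A number $s\in\mathbb C$ is an \emph{eigenvalue} if $e^{st}\phi(x)$ solves~\eqref{eq:pde} for some nonzero $\phi\in H^2(0,1)$. The \emph{stability margin} is $S=-\sup\Re s$, taken over all eigenvalues, so that $S<0$ signals instability. The control is \emph{symmetric} if $k^f=k^b=:k$ and $b^f=b^b=:b$.
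\end{definition}

\subsection{Main results}
Fix nominal values $m_0,k_0,b_0>0$. The positive constants $C,N_0,\delta_0,\varepsilon_0$, and those implied by $O(\cdot)$, depend on these three numbers only.

\begin{theorem}\label{thm:het}
Let the control be symmetric, with $|m-m_0|\le\delta m_0$, $|k-k_0|\le\delta k_0$ and $|b-b_0|\le\delta b_0$ on $[0,1]$. If $0\le\delta\le\delta_0$ and $N\ge N_0$, then
\[
(1-2\delta)\frac{\pi^2b_0}{8m_0N^2}\le S\le(1+2\delta+C\delta^2)\frac{\pi^2b_0}{8m_0N^2}.
\]
For $N\ge N_0$ the lower bound holds for every $\delta\in[0,1)$.
\end{theorem}

\begin{theorem}\label{thm:vel}
Let $m=m_0$, $k^f=k^b=k_0$, $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$.
\begin{enumerate}
\item All velocity gains with $|b^f-b_0|,\,|b^b-b_0|\le\varepsilon b_0$ satisfy
\begin{equation}\label{eq:upper}
S\le\frac{\pi}{4m_0N}\int_0^1(b^f-b^b)\sin\pi x\,dx+C\Big(\frac{\varepsilon^2}{N}+\frac1{N^2}\Big).
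\end{equation}
\item The gains $b^f=(1+\varepsilon)b_0$, $b^b=(1-\varepsilon)b_0$ are the unique maximizers of the integral, up to null sets, and they give
\[
S=\frac{\varepsilon b_0}{m_0N}+O\Big(\frac{\varepsilon^2}{N}+\frac1{N^2}\Big).
\]
They therefore maximize $S$ up to this remainder.
\item The gains $b^f=(1-\varepsilon)b_0$, $b^b=(1+\varepsilon)b_0$ give $S<0$ once $N\ge C/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:equal}
Let $m=m_0$, $\varepsilon\in(0,1)$, $k^f=(1+\varepsilon)k_0$, $k^b=(1-\varepsilon)k_0$, $b^f=(1+\varepsilon)b_0$ and $b^b=(1-\varepsilon)b_0$. Then for every $N$,
\[
S\ge\min\Big\{\frac{b_0\varepsilon^2}{2m_0},\ \frac{k_0}{b_0}\Big\}.
\]
\end{theorem}

These are the three main theorems of~\cite{HB}, with two differences in form. First, the bounds, the formula and the optimization in Theorems~\ref{thm:het} and~\ref{thm:vel} are asymptotic in~\cite{HB}: the proofs there take $N$ large and discard terms of second order in $\delta$ and $\varepsilon$. We display these terms. Second, Theorem~\ref{thm:equal} is printed in~\cite{HB} without the factor $1/m_0$, and its proof there treats unit mass. Remarks~\ref{rem:het}--\ref{rem:equal} show that the statements would be false without these changes.

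\section{Eigenvalue problem of the PDE model}\label{sec:eig}
We divide~\eqref{eq:pde} by $k_0$ and measure time in units of $\sqrt{m_0/k_0}$. The quantities $S$, $b_0/m_0$ and $k_0/b_0$ all scale alike, so from now on $m_0=k_0=1$. Integrals are over $[0,1]$, $\|\cdot\|$ is the $L^2$ norm, and
\[
\omega=\pi/2,\qquad \psi(x)=\cos\omega x .
\]

Suppose that $k^f=k^b=k$, as in Theorems~\ref{thm:het} and~\ref{thm:vel}. Put
\[
z=Ns,\qquad \kappa=\frac km,\qquad \beta=\frac{b^f+b^b}{2m},\qquad \alpha=\frac{b^f-b^b}{2m}.
\]
The eigenvalue problem reads
\begin{equation}\label{eq:eig}
z^2\phi=\Big(\kappa+\frac{z\beta}{N}\Big)\phi''+2z\alpha\phi',\qquad \phi'(0)=\phi(1)=0 .
\end{equation}
Multiply by $\overline{\phi''}$ and integrate. Since $\int\phi\,\overline{\phi''}=-\|\phi'\|^2$, we obtain
\begin{equation}\label{eq:quad}
Az^2+\Big(\frac BN+2D\Big)z+K=0,
\end{equation}
where
\[
A=\|\phi'\|^2,\qquad B=\int\beta|\phi''|^2,\qquad K=\int\kappa|\phi''|^2,\qquad D=\int\alpha\,\phi'\,\overline{\phi''}.
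\]
The boundary conditions force $A,B,K>0$, and hence $z\ne0$.

We use~\eqref{eq:quad} together with two elementary facts. The first is that if $s^2+Ps+Q=0$ with $P,Q>0$, then
\begin{equation}\label{eq:root}
-\Re s=\frac P2\quad\text{if } s\notin\mathbb R,\qquad\qquad -s=\frac{Q+s^2}{P}\ge\frac QP\quad\text{if } s\in\mathbb R .
\end{equation}
The second is Wirtinger's inequality with a remainder: if $\phi\in H^2(0,1)$ and $\phi'(0)=\phi(1)=0$, then
\begin{equation}\label{eq:wirt}
0\le\|\phi''\|^2-\omega^2\|\phi'\|^2\le\|\phi''-\psi''\|^2 .
\end{equation}
To see this, let $c_\ell$ be the coefficients of $\phi$ in the orthonormal basis $\sqrt2\cos\omega_\ell x$, where $\omega_\ell=(2\ell-1)\omega$. The boundary conditions permit two termwise differentiations, so the middle expression is $\sum_{\ell\ge2}(\omega_\ell^4-\omega^2\omega_\ell^2)|c_\ell|^2$. This is nonnegative and at most $\sum_{\ell\ge2}\omega_\ell^4|c_\ell|^2\le\|\phi''-\psi''\|^2$.

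An upper bound on $S$ requires one eigenpair to insert in~\eqref{eq:quad}. A rough one suffices.

\begin{lemma}\label{lem:mode}
Let $\eta=\|\kappa-1\|_\infty+\|\beta-b_0\|_\infty+\|\alpha\|_\infty$. If $\eta$ and $1/N$ are small enough, depending only on $b_0$, then~\eqref{eq:eig} has a solution with
\[
z=i\omega+O(\eta+1/N),\qquad \|\phi^{(j)}-\psi^{(j)}\|_\infty=O(\eta)\quad(j=0,1,2).
\]
\end{lemma}

\begin{IEEEproof}
For $|z-i\omega|\le1/2$ put $\mu=z(1+b_0z/N)^{-1/2}=z+O(1/N)$. The differential equation in~\eqref{eq:eig} has the form
\[
\phi''=(\mu^2+O(\eta))\phi+O(\eta)\phi',
\]
with coefficients analytic in $z$. Its solution $\phi_z$ with $\phi_z(0)=1$ and $\phi_z'(0)=0$ is analytic in $z$. By Gronwall's inequality and the equation, $\phi_z(x)-\cosh\mu x$ and its first two derivatives are uniformly $O(\eta)$. In particular $\phi_z(1)=\cosh z+O(\eta+1/N)$.

Now $\cosh i\omega=0$, and $|\cosh\zeta|=|\sinh(\zeta-i\omega)|\ge|\zeta-i\omega|/2$ for $|\zeta-i\omega|\le1$. By Rouch\'e's theorem, $\phi_z(1)=0$ for some $z$ with $|z-i\omega|<1/2$. At this point $\cosh\mu=O(\eta)$, so $\mu=i\omega+O(\eta)$. Both estimates follow, since $\cosh i\omega x=\psi(x)$.
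\end{IEEEproof}

\section{Role of heterogeneity}\label{sec:het}
With symmetric control $D=0$, and~\eqref{eq:quad} has positive coefficients:
\[
s^2+Ps+Q=0,\qquad P=\frac{B}{N^2A},\qquad \frac QP=\frac KB .
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:het}]
By~\eqref{eq:wirt} we have $B/A\ge\omega^2\inf\beta$, and clearly $K/B\ge\inf(\kappa/\beta)$. Applying~\eqref{eq:root} to every eigenvalue gives
\begin{equation}\label{eq:lower}
S\ge\min\Big\{\frac{\pi^2}{8N^2}\inf\frac bm,\ \inf\frac kb\Big\}
\ge\frac{1-\delta}{1+\delta}\min\Big\{\frac{\pi^2b_0}{8N^2},\ \frac1{b_0}\Big\}.
\end{equation}
Since $(1-\delta)/(1+\delta)\ge1-2\delta$, the lower bound follows for $N\ge\pi b_0/\sqrt8$.

For the upper bound take the eigenpair of Lemma~\ref{lem:mode}, where $\eta=O(\delta)$. Its eigenvalue is not real, and~\eqref{eq:wirt} gives $\|\phi''\|^2/\|\phi'\|^2=\omega^2+O(\delta^2)$. By~\eqref{eq:root},
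\[
S\le\frac{B}{2N^2A}\le\frac{1+\delta}{1-\delta}\cdot\frac{b_0}{2N^2}\big(\omega^2+O(\delta^2)\big)
=\big(1+2\delta+O(\delta^2)\big)\frac{\pi^2b_0}{8N^2},
\]
as claimed.
\end{IEEEproof}

\begin{remark}\label{rem:het}
The term $C\delta^2$ cannot be dropped. For $m=1-\delta$, $k=1$, $b=(1+\delta)b_0$ and large $N$, the first inequality in~\eqref{eq:lower} gives $S\ge\frac{1+\delta}{1-\delta}\frac{\pi^2b_0}{8N^2}$, and $\frac{1+\delta}{1-\delta}\ge1+2\delta+2\delta^2$.
\end{remark}

\section{Role of asymmetry}\label{sec:asym}
\subsection{Asymmetry in velocity feedback alone}
The term $D$ in~\eqref{eq:quad} carries no factor $1/N$, which is why asymmetry changes the scaling. That equation will give the upper bound for all gain profiles. The matching lower bound is needed only for constant gains, where it follows by taking absolute values in the characteristic equation.

\begin{lemma}\label{lem:all}
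Let $m=k^f=k^b=1$, $b^f=b_0+a$ and $b^b=b_0-a$, with a constant $a\in(0,b_0)$. For every $N$,
\[
S\ge\min\Big\{\frac{a}{(1+4a^2)N},\ \frac1{2b_0}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $s=z/N$ be an eigenvalue with $\Re s\ge-1/(2b_0)$. Put
\[
q=1+b_0s,\qquad c=\sqrt{q+a^2}\quad(\Re c>0),\qquad w=zc/q .
\]
Then $\Re q\ge1/2$ and $|c|>a$. Also $\Im c\,\Im z\ge0$, because $2\Re c\,\Im c=b_0\Im s$.

The equation in~\eqref{eq:eig} is $q\phi''+2az\phi'=z^2\phi$. Its solutions with $\phi'(0)=0$ are the multiples of $e^{-azx/q}(c\cosh wx+a\sinh wx)$, so $\phi(1)=0$ means
\begin{equation}\label{eq:char}
(c+a)e^{w}+(c-a)e^{-w}=0 .
\end{equation}
Hence $e^{-2\Re w}=|c+a|/|c-a|>1$. Since $t\ge\tanh t$ for $t\ge0$,
\[
-\Re w\ge\frac12\cdot\frac{|c+a|^2-|c-a|^2}{|c+a|^2+|c-a|^2}=\frac{a\Re c}{|c|^2+a^2}.
\]
On the other hand, $|q|^2w=zc\bar q=z(|c|^2\bar c-a^2c)$, and therefore
\[
|q|^2\Re w=(|c|^2-a^2)\Re c\,\Re z+(|c|^2+a^2)\Im c\,\Im z\ge(|c|^2-a^2)\Re c\,\Re z .
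\]
The last two inequalities give
\[
-\Re z\ge\frac{a|q|^2}{|c|^4-a^4}=\frac{a}{1+2a^2\Re q/|q|^2}\ge\frac{a}{1+4a^2},
\]
where we used $|c|^4=|q+a^2|^2$ and $\Re q\ge1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:vel}]
Divide~\eqref{eq:quad} by $z$ and take real parts:
\[
-\Re z=\frac{B/N+2\Re D}{A+K/|z|^2}.
\]
Insert the eigenpair of Lemma~\ref{lem:mode}, where now $\eta=O(\varepsilon)$. We have $A=\omega^2/2+O(\varepsilon)$ and $K=\omega^4/2+O(\varepsilon)$, so the denominator is $\omega^2+O(\varepsilon+1/N)$. In the numerator $B=O(1)$. Since $2\psi'\psi''=\omega^3\sin\pi x$ and $\alpha=O(\varepsilon)$, we also have $2\Re D=\omega^3\int\alpha\sin\pi x+O(\varepsilon^2)$. Thus
\[
NS\le-\Re z=\frac\pi4\int(b^f-b^b)\sin\pi x\,dx+O(\varepsilon^2+1/N),
\]
which is part 1.

Because $\sin\pi x>0$ on $(0,1)$, the integral is largest exactly when $b^f=(1+\varepsilon)b_0$ and $b^b=(1-\varepsilon)b_0$ almost everywhere. The leading term is then $\varepsilon b_0$. Lemma~\ref{lem:all} with $a=\varepsilon b_0$ gives $NS\ge\varepsilon b_0-4(\varepsilon b_0)^3$ for $N\ge2b_0^2$, which proves part 2.

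For the reversed gains the same upper bound reads $NS\le-\varepsilon b_0+O(\varepsilon^2+1/N)$. This is negative if $\varepsilon_0$ is small enough and $N\ge C/\varepsilon$ with $C$ large enough, which proves part 3.
\end{IEEEproof}

\begin{remark}\label{rem:vel}
For fixed $\varepsilon$, the remainder in part 2 is not $O(1/N^2)$. As $N\to\infty$, the left side of~\eqref{eq:char} converges locally uniformly in $z$ to the same expression with $c=\sqrt{1+a^2}$ and $w=cz$. The zeros of this limit have real part $-\operatorname{arsinh}(a)/\sqrt{1+a^2}$. Hurwitz's theorem gives $\limsup NS\le\operatorname{arsinh}(a)/\sqrt{1+a^2}<a=\varepsilon b_0$.
\end{remark}

\subsection{Equal asymmetry in position and velocity feedback}\label{sec:equal}
Here an exponential weight removes the first-order terms, and~\eqref{eq:root} applies again.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:equal}]
An eigenpair satisfies $N^2s^2\phi=(1+b_0s)(\phi''+2\varepsilon N\phi')$. For $v=e^{\varepsilon Nx}\phi$ this becomes
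\begin{equation}\label{eq:v}
s^2v=(1+b_0s)\big(v''/N^2-\varepsilon^2v\big),\qquad v'(0)=\varepsilon Nv(0),\quad v(1)=0 .
\end{equation}
Multiplying by $\bar v$ and integrating by parts, we get
\[
s^2+b_0\lambda s+\lambda=0,\qquad \lambda=\varepsilon^2+\frac{\|v'\|^2+\varepsilon N|v(0)|^2}{N^2\|v\|^2}\ge\varepsilon^2 .
\]
By~\eqref{eq:root}, $-\Re s\ge\min\{b_0\varepsilon^2/2,\,1/b_0\}$.
\end{IEEEproof}

\begin{remark}\label{rem:equal}
The factor $1/m_0$ is needed. Choose $\theta\in(\pi/2,\pi)$ with $\theta\cos\theta+\varepsilon N\sin\theta=0$, and put $\lambda=\varepsilon^2+\theta^2/N^2$. Then $v=\sin(\theta(1-x))$ solves~\eqref{eq:v} for both roots of $s^2+b_0\lambda s+\lambda=0$, whose sum is $-b_0\lambda$. In the original units this gives $S\le b_0(\varepsilon^2+\pi^2/N^2)/(2m_0)$.
\end{remark}

\section{Summary}\label{sec:sum}
We gave self-contained proofs of the three scaling laws of Hao and Barooah for the PDE model. The quadratic equation~\eqref{eq:quad} separates the two effects. Symmetric damping enters through $B/N$, however heterogeneous it is, whereas velocity asymmetry enters through $D$, with no factor $1/N$. As in~\cite{HB}, the first two laws are asymptotic, for small heterogeneity or asymmetry and large $N$, and the third holds for all $N$ and all $\varepsilon\in(0,1)$. We have not addressed the error between the PDE and the finite network.

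\begin{thebibliography}{9}
\bibitem{HB} H. Hao and P. Barooah, ``Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin,'' arXiv:1011.0791, 2010. Conference version in \emph{Proc. IEEE Conf. Decision and Control}, 2010, pp. 7395--7400.

\bibitem{BMH} P. Barooah, P. G. Mehta, and J. P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Trans. Automatic Control}, vol. 54, no. 9, pp. 2100--2113, 2009.

\bibitem{HB11} H. Hao and P. Barooah, ``Asymmetric control achieves size-independent stability margin in 1-D flocks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.

\bibitem{HB12} H. Hao and P. Barooah, ``On achieving size-independent stability margin of vehicular lattice formations with distributed control,'' \emph{IEEE Trans. Automatic Control}, vol. 57, no. 10, pp. 2688--2694, 2012.

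\bibitem{HMHS} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' arXiv:1409.4605, 2014.

\bibitem{CV} C. E. Cantos and J. J. P. Veerman, ``Transients in the synchronization of oscillator arrays,'' arXiv:1308.4919, 2013.

\bibitem{HKA} I. Herman, S. Knorn, and A. Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' arXiv:1604.00868, 2016.

\bibitem{TM} F. Tisseur and K. Meerbergen, ``The quadratic eigenvalue problem,'' \emph{SIAM Review}, vol. 43, no. 2, pp. 235--286, 2001.

\bibitem{CZ} S. Cox and E. Zuazua, ``The rate at which energy decays in a damped string,'' \emph{Comm. Partial Differential Equations}, vol. 19, pp. 213--243, 1994.
\end{thebibliography}

\end{document}
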